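# Managing Mobile Resources with Inertia

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-Mobile Server Problem of Feldkord, Knollmann, Malatyali and Meyer auf der Heide, $k$ servers of bounded speed answer a moving request in Euclidean space. We study servers with inertia. For a fixed $\ell\ge2$, the limit $m_s$ applies to the $\ell$-th difference of a server's position, so $\ell=2$ bounds the acceleration. As before, a request costs its distance to the nearest server, and movement costs $D$ times the distance. The $\ell$-th difference of the request is at most $\rho m_s$, and the online algorithm may use the limit $(1+\delta)m_s$.

For all $k\ge2$, $\rho\ge3$, $\delta\in(0,1]$ and $D\ge1$, and up to factors depending only on $\ell$, the optimal competitive ratio is
$$\Theta\big((k\rho/\delta)^\ell\big)\ \text{ on the line}\qquad\text{and}\qquad\Theta\big((k\rho/\delta^2)^\ell\big)\ \text{ in high dimension.}$$
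High dimension means at least a certain polynomial in $k$ and $1/\delta$. The second upper bound holds in every dimension. Our algorithm is deterministic, and the lower bounds hold for randomized algorithms. For fixed $\delta$ and fixed $\rho>1+\delta$, the ratio is $\Theta(k^\ell)$ in every dimension, and no finite number of additional online servers lowers it.

## 1 Introduction

Consider $k$ identical resources that are carried by vehicles and accessed by a moving client. An access is cheap when some vehicle is close, but moving the vehicles is costly too. The operator has to balance these costs without knowing where the client goes next.

The Page Migration Problem [2] describes this trade-off for resources that can be relocated instantly. The Mobile Server Problem [9] and its version with $k$ servers [8] add a speed limit. A vehicle is restricted in a second way: it cannot change its velocity at will. A server standing exactly on the request is of little use if the request passes it at high speed.

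Feldkord et al. [8] found that two assumptions together make speed-limited servers competitive. The request must obey a limit of the same kind as the servers (*locality of requests*), and the online limit must slightly exceed the offline limit (*resource augmentation*). We show that this principle holds for limits on the acceleration and on every higher derivative, and we determine its price.

### 1.1 Related Work

The closest work is [8], which corresponds to $\ell=1$ in our notation. It gives the lower bounds $\Omega(k)$ for deterministic and $\Omega(\rho)$ for randomized algorithms. For $\rho\ge1+\delta$, its upper bounds are $O(k^3\rho/\delta^4)$ for $D=1$ and $O(k^4\rho/\delta^4)$ for $D>1$. We borrow three of its ideas: simulating an unconstrained algorithm, projecting that algorithm's servers into a ball, and letting the adversary position its servers during a waiting phase. We are not aware of earlier competitive bounds for several servers with bounded acceleration.

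The $k$-Server Problem has a deterministic lower bound of $k$ [13]. The Work Function Algorithm is $(2k-1)$-competitive on every metric space [12], and was recently shown to be $k$-competitive [7]. A recent preprint gives a randomized ratio of $O(\log^2k)$ [15]. Bartal, Charikar and Indyk [1] turn any deterministic $c$-competitive $k$-Server algorithm into a deterministic $O(c^2)$-competitive algorithm for $k$-Page Migration. Our upper bounds use [12] and [1] as black boxes. More general service costs are studied in [3, 6], and parallel movement in [10]. None of these models limits the movement within one step.

Competitive control [11, 16] treats a single linear system without hard input limits. Stabilizing a single chain of integrators with bounded input is a classical problem, see [5] and its references. Our pilot in Section 4.2 adapts its time scale to its error, in the spirit of the gain scheduling discussed there. Lemmas 1 and 2 are standard; for sublevel estimates see [4]. Revealing one new orthogonal direction at a time, as in Theorem 6, is a familiar device from oracle lower bounds [14].

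### 1.2 Our Results & Outline of the Paper

Table 1 summarizes the results. All upper bounds are deterministic and independent of $D$.

| Regime | Dimension | Lower bound | Upper bound |
|---|---|---|---|
| $\rho\ge3$ | $1$ | $\Omega((k\rho/\delta)^\ell)$ | $O((k\rho/\delta)^\ell)$ |
| $\rho\ge3$ | at least $C_\ell k^2/\delta^5$ | $\Omega((k\rho/\delta^2)^\ell)$ | $O((k\rho/\delta^2)^\ell)$ |
| $\rho\ge3$ | any | $\Omega((k\rho/\delta)^\ell)$ | $O((k\rho/\delta^2)^\ell)$ |
| $\rho\le1+\delta-\varepsilon$ | any | not studied here | $O(k^2/\varepsilon^{1/\ell})$ |

*Table 1: Results for $\ell,k\ge2$, $\delta\in(0,1]$, $\varepsilon\in(0,1)$ and $D\ge1$. Hidden constants depend only on $\ell$. The lower bounds hold for randomized algorithms against an oblivious adversary.*

The factor $k^\ell$ comes from relays. When the request makes a maneuver that no single server can follow, the offline solution splits it into $k$ pieces. For each piece, one server arrives with the right position, velocity and so on. Over a $1/k$ fraction of the maneuver, that server deviates only by a $k^{-\ell}$ fraction of the total.

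The main difficulty is to prove that nothing better is possible, since an offline server may cross the path of the request many times. Our relay lemma (Lemma 11) shows that such reuse gains at most a constant factor. The algorithm then combines one pilot trajectory, which handles large scales, with a smoothed $k$-Server algorithm, which handles small scales.

Section 2 defines the model and Section 3 gives the lower bounds. Section 4 presents the algorithm for $D=1$, and Section 5 extends it to all weights. The longer proofs are in the appendix.

## 2 Model & Notation

Time is discrete, and positions are points of a Euclidean space. For a sequence $x$ we write $\Delta x(t)=x(t)-x(t-1)$. All servers and the request rest at the origin at all times $t\le0$. Fix the *order* $\ell\ge2$.

In step $t=1,\dots,n$ the request $r(t)$ is revealed. The algorithm then moves its servers $a_1,\dots,a_k$ and pays
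$$D\sum_i\|\Delta a_i(t)\|+\min_i\|a_i(t)-r(t)\|.$$
The offline servers $o_1,\dots,o_k$ are charged in the same way. The limits are
$$\|\Delta^\ell o_i\|\le m_s,\qquad\|\Delta^\ell a_i\|\le(1+\delta)m_s,\qquad\|\Delta^\ell r\|\le m_c=\rho m_s.$$
We write $w=\Delta^\ell r$. A request of speed at most $m$ satisfies $\|w\|\le2^{\ell-1}m$, so our upper bounds also cover locality in the sense of [8]. Our lower bounds use requests of unbounded speed.

An algorithm is $c$-competitive if $C_{Alg}\le c\cdot C_{Opt}+\beta$, where $\beta$ does not depend on the requests. For an interval $I$ of time steps, $M(I)$ is the distance moved by the optimal servers in $I$, and $S(I)$ is their service cost in $I$. The totals are $M$ and $S$, so $C_{Opt}=DM+S$. Unless stated otherwise, $\lesssim$, $O$ and $\Omega$ hide factors that depend only on $\ell$.

If $P$ is the polynomial of degree less than $\ell$ that agrees with $x$ at times $-\ell+1,\dots,0$, then for $t\ge1$
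$$x(t)=P(t)+\sum_{s=1}^t\binom{t-s+\ell-1}{\ell-1}\Delta^\ell x(s).\tag{1}$$
The weights in (1) sum to $Q(t)=t(t+1)\cdots(t+\ell-1)/\ell!$, which lies between $t^\ell/\ell!$ and $t^\ell$. As a polynomial, $Q$ satisfies $\Delta^\ell Q=1$. For a smooth function $x$, the value $\Delta^jx(t)$ is a weighted average of $x^{(j)}$ over $[t-j,t]$. We fix a smooth function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$.

**Lemma 1.** *Let $p$ be a vector-valued polynomial of degree less than $\ell$, let $\gamma\in(0,1]$ and $N\ge2\ell/\gamma$. If $\|p\|\le X$ at $\gamma N$ or more integers of $[1,N]$, then $\|p^{(j)}\|\le C(\ell,\gamma)X/N^j$ on $[-N,2N]$ for all $j\ge0$.*

*Proof.* Choose $\ell$ of these integers with mutual distances at least $\gamma N/(2\ell)$ and apply Lagrange interpolation. ∎

**Lemma 2.** *Let $1\le j\le\ell$ and $Y>0$. Suppose that a real sequence $\psi$ satisfies $\Delta^j\psi\ge Y$ throughout an interval $I$, or $\Delta^j\psi\le-Y$ throughout $I$. Then $|\psi|\le X$ at $O((X/Y)^{1/j}+1)$ times of $I$.*

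*Proof.* The case $j=1$ is clear. For $j>1$ we may assume $X>0$ and put $g=(X/Y)^{1/j}$. Removing at most $2g+1$ consecutive times leaves two intervals, on each of which $\Delta^{j-1}\psi$ has constant sign and absolute value at least $gY$. Apply induction to both. ∎

## 3 Lower Bounds

In this section the online algorithm may own any finite number $\hat k$ of servers, while the offline solution has $k$. The proofs are in Appendix A.

In the first construction, the request accelerates at rate $m_c$ for a while and then continues at rate $m_s$. The offline solution serves the first part by a relay. An unprepared online server falls behind and recovers only at rate $\delta m_s$. Each server can be prepared for only one time scale.

**Theorem 3.** *Let $\ell,k\ge2$, $\delta\in(0,1]$, $\rho>1+\delta$ and $D\ge1$. In every dimension, every randomized online algorithm with finitely many servers has competitive ratio*
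$$\Omega\Big(\min\Big\{1,\frac{\rho-1-\delta}{\delta}\Big\}\cdot\Big(\frac{k(\rho-1)}{\delta}\Big)^\ell\Big).$$

Letting $\rho\to\infty$ or $\delta\to0$ shows that both assumptions are needed.

**Corollary 4.** *For $\ell,k\ge2$, no algorithm is competitive without locality. If $\rho>1$, none is competitive without augmentation.*

In higher dimensions, the offline solution can reuse its servers for many short relays. Between two relays it recovers by cutting a corner that the online algorithm cannot foresee. The next lemma measures what a corner is worth.

**Lemma 5.** *Let $\tau$ be even and large, and let $\theta,\theta'$ be unit vectors at angle $\alpha\in(0,\pi/2]$. Consider a trajectory whose $\ell$-th difference is $\theta$ in steps $1,\dots,\tau/2$ and $\theta'$ in steps $\tau/2+1,\dots,\tau$. There is $c>0$, depending only on $\ell$, with the following property. For any vectors $x_0,\dots,x_{\ell-1}$ of norm at most $c\alpha^2$, these $\tau$ differences can be replaced by vectors of norm at most $1$ so that, for every $m<\ell$, the $m$-th difference at time $\tau$ changes by $\tau^{\ell-m}x_m$.*

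**Theorem 6.** *Let $\ell,k\ge2$, $\delta\in(0,1]$, $\rho\ge3$ and $D\ge1$. In dimension at least $C_\ell\hat k^2/\delta^5$, every randomized online algorithm with $\hat k$ servers has competitive ratio $\Omega((k\rho/\delta^2)^\ell)$.*

## 4 An Algorithm for the Unweighted Problem

We first treat $D=1$, but keep movement and service apart so that Section 5 can reuse the analysis. Fix a number $\lambda\ge1$ with $\|w\|\le\lambda$. Fix also an integer $T\ge C_0k$, where $C_0$ is a large integer depending only on $\ell$.

Our algorithm *Inertial-Mobile Servers (IMS)* maintains three virtual objects:

- a *guide* $\mathcal K$, an online algorithm with servers $c_1,\dots,c_k$ that ignores all limits;
- a *pilot* $z$, a single trajectory that obeys the online limit with some slack;
- a *center* $y$, which stays near the pilot but moves little.

Given a radius $R\ge1$, put $L=\lceil2(3R)^{1/\ell}\rceil$. Let $(\mathsf Ax)(t)$ be the mean of $x(t-L+1),\dots,x(t)$. In step $t$, IMS projects each $c_i(t)$ onto the ball of radius $R$ around $y(t)$, obtaining $\hat c_i(t)$. It then places its servers at $a_i(t)=(\mathsf A^\ell\hat c_i)(t)$.

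We write $M_{Alg},S_{Alg}$ and $M_{\mathcal K},S_{\mathcal K}$ for the movement and service of IMS and of the guide.

**Proposition 7.** *Suppose that $z$ and $y$ are computed online, vanish for $t\le0$, and satisfy $\|\Delta^\ell z\|\le(1+\delta)m_s-1$ and $\|y-z\|\le2R$. Then IMS obeys the online limit, and*
$$LM_{Alg}+S_{Alg}\lesssim S_{\mathcal K}+LM_{\mathcal K}+Lk\sum_t\|\Delta y(t)\|+\sum_t\big(\|r(t)-y(t)\|-R\big)_+.$$

*Proof.* We have $\Delta\mathsf Ax(t)=(x(t)-x(t-L))/L$ and $\|\hat c_i-z\|\le3R$. Hence
$$\|\Delta^\ell a_i\|\le\|\mathsf A^\ell\Delta^\ell z\|+\|(\Delta\mathsf A)^\ell(\hat c_i-z)\|\le(1+\delta)m_s-1+(2/L)^\ell\,3R\le(1+\delta)m_s.$$

Projection onto a fixed ball is $1$-Lipschitz. So the points $\hat c_i$ move a total distance $\hat M\le M_{\mathcal K}+2k\sum_t\|\Delta y(t)\|$, and
$$\|\hat c_i-r\|\le\|c_i-r\|+(\|r-y\|-R)_+.$$
The sequence $a_i$ is a convex combination of copies of $\hat c_i$ delayed by less than $\ell L$ steps. Therefore $M_{Alg}\le\hat M$ and $\sum_{i,t}\|a_i(t)-\hat c_i(t)\|\le\ell L\hat M$. ∎

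The center is built from a *lazy request* $\bar r$. It starts at the origin, jumps to $r(t)$ whenever $\|r(t)-\bar r(t-1)\|\ge\lambda T^\ell$, and otherwise stays put. The next two lemmas bound its movement. Proofs omitted from this section are in Appendix B.

**Lemma 8.** *For every $\gamma>0$ there is $C=C(\ell,\gamma)$ with the following property. Let $I\subset(-\infty,n]$ be a finite interval of at least $H\ge Ck$ times, and let the requests in $I$ have diameter $X\ge\gamma\lambda H^\ell$. Then consecutive requests in $I$ are at distance at most $CX/H$, and $X\le C\big(M(I)+\frac kHS(I)\big)$.*

**Lemma 9.** $\sum_t\|\Delta\bar r(t)\|\lesssim M+\frac kTS$.

Our cost bounds are expressed through
$$W=TM_{\mathcal K}+S_{\mathcal K}+kTM+k^2S.$$
For $D=1$ we take $T=C_0k$ and let $\mathcal K$ be the Work Function Algorithm, so $S_{\mathcal K}=0$. Adding a round trip to each request turns the optimal solution into a $k$-Server solution of cost at most $M+2S$. By [12], $M_{\mathcal K}$ is at most $(2k-1)(M+2S)$ plus a constant. Thus
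$$T\ge D\qquad\text{and}\qquad W\lesssim k^2C_{Opt}+\beta,\tag{2}$$
with $\beta$ independent of the requests.

### 4.1 Fast Resource Movement

If the servers are more agile than the request, the request itself can be the pilot.

**Theorem 10.** *Let $\ell\ge2$, $D=1$, $\delta\in[0,1]$, $\varepsilon\in(0,1)$ and $\rho\le1+\delta-\varepsilon$. Then IMS is $O(k^2/\varepsilon^{1/\ell})$-competitive in every dimension.*

*Proof.* Scale lengths so that $\varepsilon m_s=1$. Take $\lambda=2/\varepsilon$, $z=r$, $y=\bar r$ and $R=\lambda T^\ell$. Then $T\le L\lesssim\lambda^{1/\ell}T$, and the last sum in Proposition 7 vanishes. With Lemma 9 we get $TM_{Alg}+S_{Alg}\lesssim\lambda^{1/\ell}W$. Now apply (2). ∎

### 4.2 Slow Resource Movement

Let $\rho\ge1$ and $\delta\in(0,1]$. Scale lengths so that $\delta m_s=4$, and put $\lambda=m_c\ge m_s\ge4$. Let $\kappa=1$ on the line and $\kappa=m_s$ in higher dimensions. Then $\Lambda=\kappa\lambda$ equals $4\rho/\delta$ and $16\rho/\delta^2$, respectively.

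**The Relay Lemma.** The *excess* of an interval $I$ of time steps is
$$\Big\|\sum_{t\in I}w(t)\Big\|-m_s|I|.$$
A positive excess means that no single offline server can copy the request during $I$. The following lemma shows how much $k$ servers must pay.

**Lemma 11.** *If $I\subset[1,n]$ has excess $E\ge C_0k\lambda$, then*
$$E^\ell\lesssim\lambda^{\ell-1}\Big(M(I)+\frac{k\lambda}{E}S(I)\Big)\qquad\text{and}\qquad E^{\ell+1}\lesssim(k\lambda)^\ell\big(M(I)+S(I)\big).$$

The second bound is the main step. We select test times along which the $(\ell-1)$-th difference of the request climbs, and we discard its detours at all dyadic scales simultaneously. An offline server then agrees with this difference near one level only. Away from that level, the time it can spend close to the request decays geometrically with the scale.

**The Pilot.** Let $e=z-r$ be the error of the pilot. The pilot works in phases, each with a *scale* $H\in\{H_0,2H_0,4H_0,\dots\}$. Here $H_0=\lceil C_1\Lambda T\rceil$ for a large constant $C_1$, and the first phase has scale $H_0$. A phase of scale $H$ that starts after time $t_0$ will satisfy
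$$\|\Delta^je(t_0)\|\le\zeta H^{\ell-j}\qquad(0\le j<\ell).\tag{3}$$

Let $P$ be the polynomial of degree less than $\ell$ that agrees with $e$ at times $t_0-\ell+1,\dots,t_0$. The *planned error* is $p(t)=\chi((t-t_0)/H)P(t)$. By Newton's interpolation formula and the product rule, we can fix $\zeta\in(0,1]$, depending only on $\ell$, so that (3) implies
$$\|\Delta^jp(t)\|\le H^{\ell-j}\qquad(0\le j\le\ell,\ \ t_0\le t\le t_0+H).\tag{4}$$
Put $\eta=\zeta/2^{\ell+1}$, and let $G\ge2/\zeta$ be a fixed power of two.

During the phase, the pilot uses $\Delta^\ell z(t)=u(t)+\Delta^\ell p(t)$. The term $u$ tries to keep the *deficit* $d(t)=\sum_{s=t_0+1}^t(w(s)-u(s))$ small:

- On the line, $u(t)$ is the point of $[-m_s,m_s]$ closest to $d(t-1)+w(t)$.
- In higher dimensions, the phase is cut into blocks of $b=\lfloor\eta H/(4(m_s+2))\rfloor$ steps. In the first block $u=0$. In each later block, $u$ is the mean of $w$ over the previous block, projected onto the ball of radius $m_s+2$ around the origin.

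The phase is *aborted* as soon as $\|d(t)\|>\eta H$, and the next scale is then $GH$. Otherwise it ends after $H$ steps, and the next scale is $\max\{H_0,H/2\}$.

**Lemma 12.** *Every phase satisfies (3), and $\|\Delta^\ell z\|\le m_s+3$. From time $t_0$ to the end of a phase of scale $H$, we have $\|e\|\le2H^\ell$ and $\|\Delta e\|\le2H^{\ell-1}$. An aborted phase of scale $H$ contains disjoint intervals with excesses $E_j\gtrsim H/\kappa$ and $\sum_jE_j\gtrsim H$.*

**Algorithm Analysis.** Put $R=2H_0^\ell$. Let $f(t)$ be $e(t)$ minus its projection onto the ball of radius $R$ around the origin. The center is $y=\bar r+f$.

**Proposition 13.** *We have $\|y-z\|\le2R$, and*
$$\sum_t\big(\|r(t)-y(t)\|-R\big)_+\lesssim(k\Lambda)^\ell(M+S),\qquad\sum_t\|\Delta y(t)\|\lesssim\Lambda^{\ell-1}\Big(M+\frac kTS\Big).$$

*Proof.* Since $\|\bar r-r\|\le\lambda T^\ell\le R$ and $\|f-e\|\le R$, we have $\|y-z\|\le2R$ and $\|r-y\|\le R+\|f\|$.

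By Lemma 12, $f$ vanishes during phases of scale $H_0$, including at their times $t_0$. A phase of scale $H>H_0$ contributes $O(H^{\ell+1})$ to $\sum\|f\|$ and $O(H^\ell)$ to $\sum\|\Delta f\|$. After an abort at scale $H$, the scales are $GH,GH/2,\dots$ until they reach $H_0$ or the next abort occurs. Summing these geometric series gives
$$\sum_t\|f(t)\|\lesssim\sum_{\text{aborted}}H^{\ell+1},\qquad\sum_t\|\Delta f(t)\|\lesssim\sum_{\text{aborted}}H^\ell.$$

Consider an aborted phase $I$ with the excesses $E_j$ from Lemma 12. For large $C_1$ we have $E_j\ge\lambda T\ge C_0k\lambda$, so Lemma 11 gives
$$H^{\ell+1}\lesssim\kappa^\ell\sum_jE_j^{\ell+1}\lesssim(k\Lambda)^\ell\big(M(I)+S(I)\big),$$
$$H^\ell\lesssim\kappa^{\ell-1}\sum_jE_j^\ell\lesssim\Lambda^{\ell-1}\Big(M(I)+\frac kTS(I)\Big).$$
Sum over the aborted phases, and add Lemma 9 for the movement of $\bar r$. ∎

**Theorem 14.** *Let $\ell\ge2$, $D=1$, $\delta\in(0,1]$ and $\rho\ge1$. Then IMS is $O((k\rho/\delta)^\ell)$-competitive on the line and $O((k\rho/\delta^2)^\ell)$-competitive in every dimension.*

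*Proof.* Proposition 7 applies because $m_s+3=(1+\delta)m_s-1$. We have $T\le L\lesssim\Lambda T$, so Proposition 13 yields
$$TM_{Alg}+S_{Alg}\lesssim\Lambda^\ell W+(k\Lambda)^\ell(M+S).$$
The claim follows from (2) and $k^2\le k^\ell$. ∎

## 5 Extension to the Weighted Problem

The weight and the guide entered the analysis only through (2). It therefore suffices to choose $T$ and $\mathcal K$ suitably.

**Theorem 15.** *The bounds of Theorems 10 and 14 hold for every $D\ge1$.*

*Proof.* For $D\le k$ we keep $T=C_0k$ and the Work Function Algorithm, and (2) still holds.

For $D>k$ we take $T=C_0\lceil D\rceil$. As the guide we use the deterministic $O(k^2)$-competitive $k$-Page Migration algorithm obtained from [1] and [12], with page size $\lceil D\rceil$. Whether a request is served before or after moving changes the cost of any solution by a factor of at most $2$. Our optimal solution is feasible for $k$-Page Migration, so $TM_{\mathcal K}+S_{\mathcal K}\lesssim k^2C_{Opt}+\beta$. Also $kTM+k^2S\lesssim k^2C_{Opt}$, which gives (2). ∎

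Theorems 3, 6 and 15 give all entries of Table 1. They also give the ratio $\Theta(k^\ell)$ in every dimension for fixed $\delta\in(0,1]$ and fixed $\rho>1+\delta$. For $\ell\ge3$, the exponent of $k$ therefore jumps at $\rho=1+\delta$, from at most $2$ to exactly $\ell$.

## 6 Open Problems

In the plane and other small dimensions, our bounds are tight in $k$ and $\rho$ for $\rho\ge3$, but leave the exponent of $1/\delta$ between $\ell$ and $2\ell$. It would be interesting to know whether deterministic and randomized algorithms differ there.

For $\rho<1+\delta$ we have only shown the upper bound $O(k^2)$, for fixed $\rho$ and $\delta$. Is $O(k)$ possible? Our algorithm loses one factor $k$ in the guide and one through the delay of the moving average. Avoiding the second loss seems to require a guide that is aware of inertia.

## A Details of Section 3

Throughout this appendix $m_s=1$ and $\nu=2^{-\ell}/\ell!$. Thus $Q(t)\ge\nu N^\ell$ for $t\ge N/2$.

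### A.1 Proof of Theorem 3

Projecting the online servers onto a line preserves their limits and does not increase their cost. So we work on the line. Put $\delta'=\min\{2\delta,\rho-1\}$, $\gamma=\delta'-\delta>0$ and $k'=k-1$.

The input begins with a long waiting phase of requests at the origin. We shift time so that this phase ends at time $0$. Let $B$ be a large multiple of $k'$, and let $N=\lfloor(\rho-1)B/\delta'\rfloor\ge B$. The input continues with $w(t)=\rho$ for $1\le t\le B$ and $w(t)=1$ for $B<t\le N$.

Write $Q_+(t)=Q(t)$ for $t>0$ and $Q_+(t)=0$ otherwise. Then
$$r(t)=Q_+(t)+(\rho-1)\big(Q_+(t)-Q_+(t-B)\big).$$
By convexity, the last bracket is at least $\min\{1,B/t\}Q(t)$ for $t\ge1$. Hence
$$r(t)\ge(1+\delta')Q(t)\qquad(1\le t\le N).\tag{5}$$

*The offline solution.* One server stays at the origin. For $i=1,\dots,k'$, server $i$ follows
$$o_i(t)=\chi\big(-(t+\ell)/B'\big)P_i(t)+Q_+(t),\qquad P_i(t)=(\rho-1)\big(Q(t)-Q(t-iB/k')\big).$$
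Here $B'=C\rho B$ for a large constant $C$, and the waiting phase is longer than $B'$. The polynomial $P_i$ has degree less than $\ell$, and $|P_i^{(j)}|\lesssim\rho B\,(B')^{\ell-1-j}$ on $[-B',0]$. So for large $C$ we have $|\Delta^\ell o_i|\le1$ up to time $0$, and $\Delta^\ell o_i=1$ afterwards.

For $1\le t\le B$ we have $o_i(t)-r(t)=-(\rho-1)Q(t-iB/k')$. This is at most $(\rho-1)(B/k')^\ell$ in absolute value when $(i-1)B/k'<t\le iB/k'$. After time $B$, server $k'$ coincides with the request. The servers move during $O(B)$ steps and travel a distance $O(B^\ell)$, where these two constants may depend on all parameters except $B$. Thus, for large $B$,
$$C_{Opt}\lesssim(\rho-1)B^{\ell+1}/k^\ell.$$

*The online algorithm.* For an online server $a$, let $P(t)=\sum_{m<\ell}p_mt^m$ be the polynomial from (1), and let $\sigma=\max_m|p_m|^{1/(\ell-m)}$. The number $\sigma$ is determined at time $0$, and $|a(t)-P(t)|\le(1+\delta)Q(t)$ for $t\ge1$. We make two observations.

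1. Suppose $\sigma\le\gamma\nu N/(2\ell)$. Then $|P|\le\gamma\nu N^\ell/2$ on $[1,N]$. By (5), $r(t)-a(t)\ge\gamma\nu N^\ell/2$ for all $t\in(N/2,N]$.
2. Suppose $|a(t)-r(t)|\le N^\ell$ at $N/(4\hat k)$ or more times of $[1,N]$. At these times $|P(t)|\le(\rho+3)N^\ell$. By Lemma 1, $\sigma\le C'N$ for some $C'=C'(\ell,\rho,\hat k)$.

Call $B$ *blocked* if some server has $\sigma\in(\gamma\nu N/(2\ell),\,C'N]$. If $B$ is not blocked, there are at least $N/4$ times at which all servers are at distance at least $\gamma\nu N^\ell/2$ from the request.

Choose $2\hat k$ large values of $B$ whose ranges for $\sigma$ are disjoint, and use the same waiting phase for all of them. At most $\hat k$ of them are blocked, so one fixed value is unblocked with probability at least $1/2$. For this value the expected online cost is $\Omega(\gamma N^{\ell+1})$. The ratio of the costs is
$$\Omega\Big(\frac{\gamma}{\delta'}\Big(\frac{k(\rho-1)}{\delta'}\Big)^\ell\Big),$$
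which is the claimed bound. Since $B$ can be arbitrarily large, an additive constant does not help. ∎

### A.2 Proof of Lemma 5

Let $\theta(t)$ be the original $\ell$-th difference. If it is replaced by $v(t)$, the $m$-th difference at time $\tau$ changes by $\tau^{\ell-m}x_m$, where
$$x_m=\tau^{m-\ell}\sum_{t=1}^\tau\binom{\tau-t+\ell-1-m}{\ell-1-m}\big(v(t)-\theta(t)\big).$$
The tuples $(x_m)$ attainable with $\|v(t)\|\le1$ form a compact convex set. Its support function at $(y_0,\dots,y_{\ell-1})$ is
$$\frac1\tau\sum_{t=1}^\tau\Big(\|p(t)\|-\langle p(t),\theta(t)\rangle\Big),\qquad p(t)=\sum_{m<\ell}\tau^{m+1-\ell}\binom{\tau-t+\ell-1-m}{\ell-1-m}y_m.\tag{6}$$
It suffices to show that (6) is $\Omega(\alpha^2\sum_m\|y_m\|)$.

Let $X$ be the maximum of $\|p\|$ on $\{1,\dots,\tau\}$, attained at $t^*$. Up to sign, $y_m$ is $\tau^{\ell-1-m}$ times the forward difference of $p$ of order $\ell-1-m$ at $\tau+1$. So Lemma 1 gives $\sum_m\|y_m\|\lesssim X$, and we may assume $X>0$.

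The vector $p(t^*)$ has angle at least $\alpha/2$ with one of the lines $\mathbb R\theta$ and $\mathbb R\theta'$. By symmetry assume it is the first. Let $p^\perp$ be the component of $p$ orthogonal to $\theta$. It is a polynomial of degree less than $\ell$ with $\|p^\perp(t^*)\|\gtrsim\alpha X$. By Lemma 1, $\|p^\perp(t)\|\gtrsim\alpha X$ at $\tau/4$ or more of the $\tau/2$ times with $\theta(t)=\theta$. At each such time,
$$\|p\|-\langle p,\theta\rangle\ge\frac{\|p^\perp\|^2}{2X}\gtrsim\alpha^2X.$$
All other terms of (6) are nonnegative. ∎

### A.3 Proof of Theorem 6

If $\delta$ exceeds a constant depending only on $\ell$, the claim follows from Theorem 3. So assume that $\delta$ is small. Put $\alpha=\sqrt{C\delta}$ for a large constant $C$ depending only on $\ell$, and let $J=\lfloor1/\alpha^2\rfloor$. Then $\cos^J\alpha\ge1/2$, and we may assume $J\ge8/\nu$.

*The input.* Take a unit vector $\theta_0$ and $J$ subspaces of dimension $q=\lceil(16\hat kJ/(\nu\delta))^2\rceil$, all mutually orthogonal. This needs $1+Jq=O(\hat k^2/\delta^5)$ dimensions. Independently for $j=1,\dots,J$, draw $\xi_j$ uniformly from an orthonormal basis of the $j$-th subspace, and put
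$$\theta_j=\cos\alpha\cdot\theta_{j-1}+\sin\alpha\cdot\xi_j.$$

The input consists of periods $0,\dots,J-1$ of a large even length $\tau$, so its length is $N=J\tau$. The direction $\theta(t)$ is $\theta_j$ in the first half of period $j$ and $\theta_{j+1}$ in the second half. Let $k'=\lfloor k/2\rfloor$, and choose a multiple $B$ of $k'$ with
$$4\delta\tau\le(\rho-1)B\le5\delta\tau.$$
Then $B\le\tau/2$. In the first $B$ steps of every period except period $0$, we set $w(t)=\rho\,\theta(t)$. At all other times $w(t)=\theta(t)$.

*The offline solution.* We use two groups of $k'$ servers, which are *active* in alternate periods. An active server has $\ell$-th difference $\theta(t)$. In period $0$ the active servers therefore coincide with the request.

For $j\ge1$, we want the $i$-th active server to start period $j$ with
$$\Delta^m(o_i-r)(j\tau)=-(\rho-1)\,\Delta^mQ(-iB/k')\,\theta_j\qquad(0\le m<\ell).\tag{7}$$
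Then $(o_i-r)(j\tau+s)=-(\rho-1)Q(s-iB/k')\theta_j$ for $1\le s\le B$, and server $k'$ coincides with the request for the rest of the period. As in A.1, the period has service cost at most $(\rho-1)B(B/k')^\ell$.

It remains to achieve (7). Its right side has norm at most $5\delta\tau^{\ell-m}$. Suppose a server kept using $\theta(t)$ through its active period and the following idle period. Then $\Delta^{\ell-1}(o_i-r)$ would change by at most $10\delta\tau$, so $\|\Delta^m(o_i-r)\|\lesssim\delta\tau^{\ell-m}$ would hold at the end for all $m<\ell$. The same is true of the group that is idle in period $0$. For large $C$, Lemma 5 lets us change the idle period so that it ends in (7).

The total movement is at most $kN^\ell$, which is negligible for large $\tau$. So for every outcome of the $\xi_j$,
$$C_{Opt}\lesssim J\delta\tau\,(B/k)^\ell=\delta N(B/k)^\ell.$$

*The online algorithm.* Write $\theta(t)=\theta_{j(t)}$. Consider an online server $a$ and put $u=\Delta^\ell a$. For $s\le t$, the vector $\theta(t)$ equals $\cos^{j(t)-j(s)}\alpha\cdot\theta(s)$ plus a combination of the $\xi_m$ with $m>j(s)$, whose coefficients lie in $[0,1]$. Hence
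$$\langle\theta(t),w(s)-u(s)\rangle\ge\frac{\|w(s)\|-1}{2}-\delta-\sum_{m>j(s)}|\langle\xi_m,u(s)\rangle|.\tag{8}$$

Let $Z$ be the total of the last sum over all times $s$ and all online servers. For $m>j(s)$, the vector $\xi_m$ is independent of $u(s)$, and $\|u(s)\|\le2$. So $\mathbb E Z\le2\hat kNJ/\sqrt q\le\nu\delta N/8$. With probability at least $1/2$ we have $Z\le\nu\delta N/4$.

By construction, $\sum_{s\le s'}(\|w(s)\|-1)\ge4\delta(s'-\tau)$ for all $s'$. The weights in (1) are nonincreasing in $s$ and at most $N^{\ell-1}$. Inserting (8) into (1) and summing by parts gives
$$\|r(t)-a(t)\|\ge\delta Q(t)-(2\delta\tau+Z)N^{\ell-1}.$$
If $Z\le\nu\delta N/4$, this is at least $\nu\delta N^\ell/2$ for every server and every $t\in(N/2,N]$, because $J\ge8/\nu$.

The expected online cost is thus $\Omega(\delta N^{\ell+1})$, and the same holds for some fixed choice of the $\xi_j$. The ratio of the costs is $\Omega((kN/B)^\ell)=\Omega((k\rho/\delta^2)^\ell)$. Finally, $\tau$ can be arbitrarily large. ∎

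## B Details of Section 4

### B.1 Proof of Lemma 8

Take any $H$ consecutive times of $I$, and let $P$ be the polynomial of degree less than $\ell$ that agrees with $r$ at the first $\ell$ of them. Since $\|w\|\le\lambda$, we have $\|r-P\|\le\lambda H^\ell$ and $\|\Delta(r-P)\|\le\lambda H^{\ell-1}$ on these times. So $P$ stays within $X+\lambda H^\ell$ of a constant there, and Lemma 1 gives $\|P'\|\lesssim X/H+\lambda H^{\ell-1}$. Hence consecutive requests in $I$ are at distance at most $C'X/H$, for some $C'=C'(\ell,\gamma)$.

For the second claim we may assume $M(I)<X/4$. Project everything onto the line through two requests at distance $X$. During $I$, each offline server stays in a segment whose length is at most the distance it moves. Extend each segment by $X/(8k)$ on both sides. The extended segments have total length at most $X/2$.

They leave at most $k+1$ open gaps in the range of the requests, of total length at least $X/2$. By the bound on the steps, these gaps contain at least $H/(2C')-(k+1)\ge H/(4C')$ requests if $C$ is large. Each of them costs at least $X/(8k)$. Thus $S(I)\ge XH/(32C'k)$. ∎

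### B.2 Proof of Lemma 9

Consider a jump at time $t$, and let $t'$ be the time of the previous jump, or $0$ if there is none. The jump has length $\|r(t)-r(t')\|\ge\lambda T^\ell$.

If $t-t'\ge T$, Lemma 8 with $H=T$ bounds this length by $O(M(I)+\frac kTS(I))$ for $I=[t',t]$. Every time lies in at most two of these intervals.

Group the remaining jumps by the integer $j$ with $(j-1)T<t\le jT$. For a nonempty group, the interval $I_j=[(j-2)T,\min\{jT,n\}]$ contains all of its intervals $[t',t]$. So the requests in $I_j$ have diameter $X_j\ge\lambda T^\ell$. The total length of the group's jumps is at most the path length of $r$ in $I_j$. By Lemma 8, this is $O(X_j)$, and $X_j\lesssim M(I_j)+\frac kTS(I_j)$. Every time lies in at most three of the intervals $I_j$. ∎

### B.3 Proof of Lemma 11

Let $I=(t_1,t_2]$ and $h=E/\lambda$. Then $|I|\ge h\ge C_0k$.

*The first bound.* We have $\|\Delta^{\ell-1}r(t_2)-\Delta^{\ell-1}r(t_1)\|\ge E$. So for some unit vector $\theta$, we have $\langle\theta,\Delta^{\ell-1}r\rangle\ge E/2$ at $t_1$ or at $t_2$. This quantity stays at least $E/4$ at the $H=\lfloor h/4\rfloor$ times of $I$ nearest to that endpoint.

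Let $X$ be the diameter of the requests at these times. Lemma 2 gives $H\lesssim(X/E)^{1/(\ell-1)}+1$, and hence $X\gtrsim\lambda H^\ell$ for large $C_0$. Lemma 8 now yields
$$\lambda h^\ell\lesssim M(I)+\frac khS(I),$$
which is the first bound.

*The second bound.* Let $C_2\ll C_3$ be large constants depending only on $\ell$. If $h\le C_3k^2$, multiplying the first bound by $E=\lambda h$ gives $E^{\ell+1}\lesssim\lambda^\ell k^2(M(I)+S(I))$, which suffices. So assume $h>C_3k^2$.

Now let $\theta$ be the direction of $\sum_{t\in I}w(t)$, and put
$$F(t)=\sum_{s=t_1+1}^t\big(\langle\theta,w(s)\rangle-m_s\big).$$
Extend $F$ piecewise linearly to the real interval $[t_1,t_2]$. It runs from $0$ to $E$, and its slope is at most $\lambda$.

*Choosing the test times.* A *crossing* of a band $[v,v+s]$ is a real interval of time in which $F$ starts at $v$, ends at $v+s$, and stays inside the band. There is a crossing of $[0,E]$: end at the first visit to $E$, and start at the last visit to $0$ before it.

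A crossing of a band contains crossings of its two halves. One runs from the start to the first visit to the middle level. The other runs from the last visit to the middle level to the end. Recursively, we assign a crossing to each dyadic sub-band of $[0,E]$. Nested bands receive nested crossings. If one band lies above another, its crossing comes later.

We stop at depth $J$, where $q=2^J\in[C_2k,2C_2k)$. The *leaves* are the bands $[(m-1)\sigma,m\sigma]$ for $m=1,\dots,q$, with $\sigma=E/q$. The crossing of a leaf lasts at least $\sigma/\lambda=h/q$. From each we select $g=\lfloor h/q\rfloor$ integer *test times*, excluding the left endpoint. This gives $qg$ distinct times of $I$. For large $C_3$ we have $g\ge J$.

*One server is close at few test times.* Fix an offline server $o_i$. Put $\psi=\langle\theta,r-o_i\rangle$ and $\varphi=\Delta^{\ell-1}\psi$. Since $\|\Delta^\ell o_i\|\le m_s$, all integers $t\le t'$ in $[t_1,t_2]$ satisfy
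$$\varphi(t')-\varphi(t)\ge F(t')-F(t).\tag{9}$$
We claim that $|\psi|\le\sigma g^{\ell-1}$ holds at only $O(g)$ test times, with a constant that does not depend on $C_2$ or $C_3$.

Let $m^*$ be the first leaf that has a test time $t^*$ with $\varphi(t^*)\ge0$. If there is none, let $m^*=q+1$. The leaves $m^*-2,\dots,m^*+1$ contribute at most $4g$ test times.

Cover the leaves $m\ge m^*+2$ by the maximal dyadic bands $[v,v+s]$ with $v-m^*\sigma\ge s$. Maximality implies $v-m^*\sigma<3s$, so there are at most two such bands of each width $s$. The crossing of such a band comes after $t^*$, and $F(t^*)\le m^*\sigma$. By (9), $\varphi\ge s$ at every integer time of this crossing.

Likewise, cover the leaves $m\le m^*-3$ by the maximal dyadic bands with $(m^*-2)\sigma-(v+s)\ge s$. Again there are at most two of each width. A test time of leaf $m^*-1$ comes after their crossings, and it has $\varphi<0$ and $F\ge(m^*-2)\sigma$. By (9), $\varphi\le-s$ at every integer time of such a crossing.

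Apply Lemma 2 with $j=\ell-1$ to the crossing of a band of width $s=2^x\sigma$. It contains $O(g\,2^{-x/(\ell-1)}+1)$ times with $|\psi|\le\sigma g^{\ell-1}$. Summing over $x=0,\dots,J$ gives $O(g+J)=O(g)$, which proves the claim.

*Conclusion.* Choose $C_2$ so large that the $k$ servers together are close at no more than half of the $qg$ test times. Each of the other test times costs at least $\sigma g^{\ell-1}$. Therefore
$$S(I)\ge\frac{qg}2\,\sigma g^{\ell-1}=\frac{Eg^\ell}2\gtrsim\frac{E^{\ell+1}}{(k\lambda)^\ell}.\qquad∎$$

### B.4 Proof of Lemma 12

The first phase satisfies (3), since $e=0$ up to time $0$. Consider a phase that satisfies (3). By (4) and $\|u\|\le m_s+2$, we have $\|\Delta^\ell z\|\le m_s+3$.

In one step the deficit changes by at most $3\lambda$, which is at most $\eta H$ for large $C_1$. So $\|d\|\le2\eta H$ throughout the phase, even at an abort. The sequence $e-p$ vanishes at times $t_0-\ell+1,\dots,t_0$, and $\Delta^{\ell-1}(e-p)=-d$ during the phase. Repeated summation gives
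$$\|\Delta^j(e-p)\|\le2\eta H^{\ell-j}\qquad(0\le j<\ell).$$
With (4), we get $\|\Delta^je\|\le2H^{\ell-j}$ for $0\le j<\ell$. This proves the bounds on $e$ and $\Delta e$.

After an abort, (3) holds at scale $GH$, because $G\ge2/\zeta$. If the phase ends without an abort, $p$ vanishes at its last $\ell$ times. Then $\|\Delta^je\|\le2\eta H^{\ell-j}\le\zeta(H/2)^{\ell-j}$, so (3) holds for the next phase in this case too.

It remains to find the intervals of large excess. Suppose that the phase is aborted at time $t$.

*On the line.* By symmetry assume $d(t)>\eta H$. Let $t'\ge t_0$ be the last time before $t$ with $d(t')\le0$. On $(t',t]$ the deficit is positive, which forces $u=m_s$. So this interval has excess at least $d(t)-d(t')>\eta H$.

*In higher dimensions.* Consider the blocks before the one containing $t$, together with the part of that block up to $t$. Call such an interval *fast* if its excess is at least $2b$. The deficit $d(t)$ is the sum of three terms:

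1. For each earlier block, the part of its sum of $w$ that the projection removed. This is zero unless the block is fast, and its norm is then at most the excess.
2. The part of the previous block's projected sum that has not yet been applied. Its norm is at most $(m_s+2)b$.
3. The sum of $w$ over the current block up to $t$. Its norm is at most $(m_s+2)b$, plus the excess if this interval is fast.

Since $2(m_s+2)b\le\eta H/2$ and $\|d(t)\|>\eta H$, the fast intervals have total excess at least $\eta H/2$. Each of them has excess at least $2b\gtrsim H/m_s=H/\kappa$. ∎
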